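\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array,hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle #2|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Os}{O^{*}}
\DeclareMathOperator{\tr}{tr}

\title{Sampling Quantum Circuits in Time Sublinear\\ in the Stabilizer Extent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a Clifford circuit, possibly adaptive, into which non-Clifford gates or magic states on at most $b$ qubits each have been inserted. The standard classical algorithms sample its output in time linear in $\xi$, the product of the stabilizer extents of the inserted operations. For $t$ uses of the $T$ gate, this is the $2^{0.22844\ldots t}$ bound of Bravyi and Gosset. We show that the linear dependence can always be beaten: for every $b$ there is an $\eta>0$ such that all such circuits can be sampled in time $\xi^{1-\eta}$, up to polynomial factors. For Clifford+$T$ circuits we give explicit runtimes, namely $2^{0.22831t}$ in general and $2^{0.179t+0.4w}$ when $w$ qubits are measured at the end of a unitary circuit. The algorithms enlarge each randomly drawn stabilizer state to a family of its Pauli shifts, and then process the whole family with one fast transform.
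\end{abstract}

\section{Introduction}

Clifford circuits can be simulated efficiently, and they become universal once a non-Clifford gate or a magic state is added. It is therefore natural to ask how quickly the cost of classical simulation grows with the non-Clifford content of a circuit. Since the work of Bravyi and Gosset \cite{BG16} and Bravyi et al.\ \cite{BBC19}, the standard answer for approximate simulation has been the \emph{stabilizer extent}. One writes each non-Clifford operation as a linear combination of Clifford operations and draws terms at random. The number of draws needed is the squared $1$-norm of the coefficients.

Grier, Pashayan and Schaeffer \cite{GPS26} recently pointed out that the runtime bound of one such simulator can be tightened by solving a nearest stabilizer product state problem. They also proved that this problem is $\mathsf{NP}$-complete. Their work prompts the question of whether a speedup exists that needs no optimization and applies to every circuit. We show that it does, and that it extends from estimating probabilities to the harder task of sampling the entire output.

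\subsection{Problem Statement and Summary of Results}

A \emph{gate} is an isometry from $b'$ qubits to $b''$ qubits. It is \emph{$b$-local} if $b''\le b$. Unitaries ($b'=b''$) and state preparations ($b'=0$) are both gates. A \emph{Clifford isometry} appends some qubits in the state $\ket0$ and then applies a Clifford unitary.

\begin{definition}[Sampling problem]\label{def:problem}
An \emph{adaptive circuit} acts on $\ket{0^n}$ with fixed gates $G_1,\dots,G_t$, interleaved with Clifford gates and Pauli measurements. Each Clifford gate and each measured Pauli may be a polynomial-time function of the earlier outcomes. Every $G_j$ comes with a decomposition $G_j=\sum_a c_{j,a}C_{j,a}$ into Clifford isometries, and we set
\begin{equation}
\xi_j:=\Big(\sum_a|c_{j,a}|\Big)^2,\qquad \xi:=\prod_{j=1}^t\xi_j .
\end{equation}
Given $\epsilon>0$, the task is to sample the string of all measurement outcomes to within total variation distance $\epsilon$.
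\end{definition}

The least possible $\xi_j$ is the stabilizer extent of $G_j$. For the gate $T=\mathrm{diag}(1,e^{i\pi/4})$ it equals $2^\gamma$, where
\[
\gamma:=-\log_2\cos^2(\pi/8)=0.228446\ldots
\]
We write $\Os(\cdot)$ to hide factors polynomial in the circuit size and $1/\epsilon$. Known simulators run in time $\Os(\xi)$.

Our main result is an algorithm with runtime $\Os(\xi^{1-\eta_b})$ for $b$-local gates, where $\eta_b>0$ depends on $b$ alone. The gates may all be different and may be arbitrarily close to Clifford gates. The extent is multiplicative for states of at most three qubits \cite{BBC19}. So for Clifford circuits acting on products of such states, the runtime is sublinear in the true extent of the whole input. Table~\ref{tbl:results} lists this result together with the explicit exponents that we obtain.

\begin{table}[ht]
\centering
\caption{Worst-case runtimes, up to polynomial factors. The first two rows allow adaptive circuits, and the others concern unitary circuits $U$. Estimates have additive error $\epsilon$.}\label{tbl:results}
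\smallskip
\setlength{\extrarowheight}{3pt}
\begin{tabular}{|l|l|c|c|c|}
\hline
\textbf{Gates} & \textbf{Task} & \textbf{Extent} & \textbf{This work} & \textbf{Reference}\\ \hline
any $b$-local & sample all outcomes & $\xi$ & $\xi^{1-\eta_b}$ & Theorem~\ref{thm:general}\\ \hline
$T$ & sample all outcomes & $2^{0.22844\ldots t}$ & $2^{0.22831t}$ & Theorem~\ref{thm:T}\\ \hline
$T$ & sample $w$ qubits & $2^{0.22844\ldots t}$ & $2^{0.179t+0.4w}$ & Theorem~\ref{thm:few}\\ \hline
$T$ & estimate any marginal & $2^{0.22844\ldots t}$ & $2^{0.179t}$ & Corollary~\ref{cor:born}\\ \hline
$T$ & estimate $|\bra xU\ket{0^n}|^2$ & $2^{0.22844\ldots t}$ & $2^{0.109t}$ & Corollary~\ref{cor:born}\\ \hline
Toffoli & estimate any marginal & $2^{0.83007\ldots t}$ & $2^{0.611t}$ & Corollary~\ref{cor:born}\\ \hline
\end{tabular}
\end{table}

The savings in the first two rows are exponential but very small. They show that the extent is not the true cost of sampling, and we make no claim that they are useful in practice. The savings in the other rows are much larger. All of our algorithms use exponential memory.

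\subsection{Motivation and Relation to Other Work}

\emph{From nearest stabilizer product states to batches:}
The simulator discussed in Ref.~\cite{GPS26} draws product states from $\{\ket+,\ket{{+}i}\}^{\otimes t}$. We keep this random choice, but use it to select a product \emph{basis}. We then add up all the basis states in which a small fraction $p$ of the factors have been flipped to $\ket-$ or $\ket{{-}i}$. In the notation of Ref.~\cite{GPS26}, we pass from $\mathcal S_{(110)}$ to $\mathcal S_{(220)}$.

This is slightly wasteful, since the total number of terms grows by a factor $2^{O(pt)}$. In return, the terms arrive in batches of size $2^{\Omega(p\log(1/p)t)}$ that differ only by Paulis. A batch of size $2^d$ pays for a transform on $d$ qubits, and that transform treats $d$ further gates exactly. For small $p$, the gain of order $p\log(1/p)$ exceeds the loss of order $p$.

\emph{Simulators based on the extent:}
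The algorithms of Refs.~\cite{BG16,BBC19} have been extended to mixed states \cite{SRP21}, and their polynomial factors have been improved \cite{PRKB22,BGL22}. One can do better for circuits with special structure. To our knowledge, however, the worst-case exponent $\gamma$ for sampling Clifford+$T$ circuits had not been improved. It was recently used as the conjectured best scaling in assessing a sampling experiment \cite{MCS26}.

\emph{Stabilizer rank:}
Exact simulation is governed by upper bounds on the stabilizer rank \cite{QPG21,Rec26}, and exponential lower bounds on the exact and approximate ranks have recently been announced \cite{LZ26,Lab26}. We prove no new bound on either rank. Our decompositions have more terms than those of Ref.~\cite{BG16}, and the speedup comes from summing the terms faster than they could be listed.

\emph{Borrowed ingredients:}
Sums of Pauli shifts of a stabilizer state are the generalized stabilizers of Yoder \cite{Yod12} and the stabilizer frames of Garc\'ia and Markov \cite{GM15}. Their closure under projection rests on the observation used in \cite[Lemma 2]{GPS26}, that the two states left by a random Pauli measurement differ by a Pauli. Norm estimation is from Ref.~\cite{BG16}, and using a fresh approximation for each prefix of a circuit follows Ref.~\cite{BGL22}. Keeping a small dense vector inside a Clifford frame is a common device; see, e.g., Ref.~\cite{CL26}. Finally, Lemma~\ref{lem:few} adapts the random-subspace estimator that Bravyi, Gosset, Grier and Schaeffer designed for Forrelation \cite{BGGS21}.

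\section{Technical Background}

\emph{Stabilizer operators:}
A \emph{stabilizer vector} is a scalar multiple of a stabilizer state. A \emph{stabilizer operator} is a scalar times a product of polynomially many Clifford isometries, Pauli projectors $(I\pm Q)/2$ and single-qubit maps $\bra0$. The action of a stabilizer operator on a stabilizer vector can be computed in polynomial time, including the phase \cite{BG16,BBC19}. Two stabilizer states that are not proportional have overlap at most $1/\sqrt2$ in modulus \cite{GMC14}. By passing to Choi states, two Clifford isometries on $b'$ input qubits that are not proportional satisfy
\begin{equation}\label{eq:gap}
2^{-b'}|\tr(C^\dagger C')|\le 1/\sqrt2 .
\end{equation}

\emph{Pauli normal form:}
Given $g$ Paulis, symplectic Gram--Schmidt finds generators for the same group consisting of $\ell\le g/2$ anticommuting pairs and some central elements. A Clifford unitary, computable in polynomial time \cite{AG04}, maps the pairs to $(X_i,Z_i)$ for $i\le\ell$ and the central elements to $Z$ operators on other qubits. Up to a phase, every element of the group then has the form $P\otimes Z^u$, where $P$ acts on the first $\ell$ qubits.

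\emph{Random Cliffords:}
A uniformly random Clifford unitary can be drawn in polynomial time, and the Clifford group is a unitary $2$-design \cite{DCEL09}.

\emph{Approximate vectors:}
Let $\Psi\neq0$ and $\Phi$ be vectors. If both are normalized and measured in the same way, the outcome distributions have total variation distance at most
\begin{equation}\label{eq:angle}
\|\Phi-\Psi\|/\|\Psi\|,
\end{equation}
because this ratio bounds the sine of the angle between them. When $\Phi=0$ the ratio is $1$, so the bound holds for an arbitrary output.

\emph{Notation:}
We write $h$ for the binary entropy, and recall that $\binom sa$ equals $2^{sh(a/s)}$ up to a factor $s+1$. We also set $\lambda:=\log_2\cot^2(\pi/8)=2.543106\ldots$ Arithmetic operations are counted at unit cost.

\section{Batched Decompositions}

\subsection{Computing with batches}

A \emph{batch of size $M$} is a vector $\sum_{i=1}^M c_iP_i\ket\phi$, given by a stabilizer vector $\ket\phi$, Paulis $P_i$ and scalars $c_i$.

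\begin{lemma}\label{lem:batch}
\leavevmode
\begin{enumerate}
\item[(a)] For every stabilizer operator $K$ and stabilizer vector $\ket\phi$, there is a stabilizer vector $\ket{\phi'}$ with the following property. For every Pauli $P$ we have $KP\ket\phi=cP'\ket{\phi'}$ for some scalar $c$ and Pauli $P'$. All of $\phi'$, $c$ and $P'$ can be computed in polynomial time.
\item[(b)] All amplitudes of an $m$-qubit batch of size $M$ can be computed in time $\Os(M+2^m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), it is enough to treat each kind of factor of $K$. A Clifford isometry can be moved past $P$, changing $P$ into another Pauli.

Next, let $\Pi_\pm=(I\pm Q)/2$ and $K=\Pi_+$. Then $KP\ket\phi=P\Pi_\pm\ket\phi$, where the sign records whether $P$ commutes with $Q$. If $\ket\phi$ is an eigenvector of $Q$, then $\Pi_\pm\ket\phi$ is $0$ or $\ket\phi$, and we take $\phi'=\phi$. Otherwise some stabilizer $S$ of $\ket\phi$ anticommutes with $Q$. Then $\Pi_-\ket\phi=S\Pi_+\ket\phi$, and we take $\ket{\phi'}=\Pi_+\ket\phi$.

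Finally, $\bra0=\bra0(I+Z)/2$, so by the previous case we may assume that $\ket\phi=\ket e\otimes\ket{\phi'}$ for a bit $e$. Then $\bra0(P_1\otimes P')\ket\phi=\bra0P_1\ket e\,P'\ket{\phi'}$.

For (b), write $\ket\phi=cC\ket{0^m}$ for a Clifford circuit $C$ of polynomial size. Each $C^\dagger P_iC\ket{0^m}$ is a computational basis vector up to a known phase. Add these $M$ vectors, with coefficients $cc_i$, into an array of length $2^m$. Then apply $C$ to the array one gate at a time.
\end{proof}

The cost in (b) is a sum and not a product. This lets us insert non-Clifford operators into a batch at no extra exponential cost, as long as there are not too many of them.

\begin{lemma}\label{lem:eval}
Let $\ket\phi$ be a stabilizer vector, let $K_1,\dots,K_t$ be stabilizer operators, and let
\begin{equation}\label{eq:form}
\ket v=\sum_{i=1}^M c_i\,K_tB_{t,i}\cdots K_1B_{1,i}\ket\phi .
\end{equation}
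Suppose that $B_{j,i}$ is a Pauli for each $j$ outside a set $J$. For $j\in J$, suppose that it is independent of $i$ and equals
\[
\sum_{u\in\{0,1\}^{d_j}}f_j(u)\,Q_j(u),\qquad Q_j(u):=Q_{j,1}^{u_1}\cdots Q_{j,d_j}^{u_{d_j}},
\]
for given Paulis $Q_{j,k}$ and scalars $f_j(u)$. Put $d=\sum_{j\in J}d_j$. Then for any stabilizer state $\ket\theta$, the overlap $\braket\theta v$ can be computed in time $\Os(M+2^d)$.
\end{lemma}

\begin{proof}
For $j\in J$, replace $B_{j,i}$ by $\sum_u\ket u\otimes Q_j(u)$. This is a stabilizer operator: up to a scalar, it appends $d_j$ ancillas in the state $\ket+$ and applies controlled Paulis. Finish by applying $\bra\theta$ to the original qubits. By Lemma~\ref{lem:batch}(a), at every step the $M$ terms remain Pauli shifts of one common stabilizer vector. The result is therefore a batch of size $M$ on the $d$ ancillas. Compute its amplitudes by Lemma~\ref{lem:batch}(b), and sum them against $\bigotimes_{j\in J}f_j$.
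\end{proof}

\subsection{Orthogonal estimators}

The usual sparsification replaces each gate by one unbiased random estimator. We use several correlated estimators for each gate.

\begin{definition}\label{def:family}
An \emph{orthogonal family} for a gate $G$ is a finite collection of jointly distributed random operators $A_y$, with weights $\pi(y)>0$, such that
\[
\E A_y=G\qquad\text{and}\qquad \E\big[A_y^\dagger A_{y'}\big]=\delta_{y,y'}\,I/\pi(y).
\]
\end{definition}

Suppose that each $G_j$ has such a family $(A_{j,y},\pi_j)$, and draw the families independently. For a string $y=(y_1,\dots,y_t)$ and a nonempty set $Y$ of strings, write $\pi(y)=\prod_j\pi_j(y_j)$ and $\pi(Y)=\sum_{y\in Y}\pi(y)$.

\begin{lemma}\label{lem:variance}
Let $W_0,\dots,W_t$ be any isometries, let $\ket\Psi=W_tG_t\cdots W_1G_1W_0\ket{0^n}$, and let
\begin{equation}\label{eq:omega}
\ket\Omega=\sum_{y\in Y}\frac{\pi(y)}{\pi(Y)}\,W_tA_{t,y_t}\cdots W_1A_{1,y_1}W_0\ket{0^n}.
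\end{equation}
Then $\E\Omega=\Psi$ and $\E\|\Omega\|^2=1/\pi(Y)\ge1$. The average $\Phi$ of $N=\lceil\delta^{-2}/\pi(Y)\rceil$ independent copies of $\Omega$ satisfies $\E\|\Phi-\Psi\|\le\delta$.
\end{lemma}

\begin{proof}
Let $\Omega^y$ be the vector multiplying $\pi(y)/\pi(Y)$. Independence gives $\E\Omega^y=\Psi$. In $\braket{\Omega^y}{\Omega^{y'}}$, cancel $W_t^\dagger W_t$ and average over the last family. This produces the scalar $\delta_{y_t,y_t'}/\pi_t(y_t)$. Repeating the step gives $\E\braket{\Omega^y}{\Omega^{y'}}=\delta_{y,y'}/\pi(y)$. Hence $\E\|\Omega\|^2=1/\pi(Y)$, and this is at least $\|\E\Omega\|^2=1$. Finally, $\E\|\Phi-\Psi\|^2\le\E\|\Omega\|^2/N\le\delta^2$.
\end{proof}

Lemma~\ref{lem:variance} applies to adaptive circuits. If we store the measurement outcomes coherently in a record register, the part of the circuit between $G_j$ and $G_{j+1}$ becomes an isometry $W_j$. Write $\ket\Omega=\sum_\mu\ket\mu\ket{\Omega_\mu}$, where $\mu$ is the record. Then $\Omega_\mu$ is given by \eqref{eq:omega} with each $W_j$ replaced by a stabilizer operator that depends on $\mu$.

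\begin{lemma}\label{lem:reduction}
Fix gates $G_1,\dots,G_t$, orthogonal families and a set $Y$. Suppose that, in every adaptive circuit with these gates, each $\Omega_\mu$ can be written in the form \eqref{eq:form} in time $\Os(M)$, where $M$ and $d$ depend only on the draw of the families. Then every such circuit can be sampled in time
\[
\Os\!\left(\frac{\E[M+2^d]}{\pi(Y)}\right).
\]
\end{lemma}

This follows from Lemmas~\ref{lem:eval} and~\ref{lem:variance} by norm estimation. The proof is in Appendix~\ref{app:sampling}.

\section{Simulation Results}

Section~\ref{sec:T} treats $T$ gates and serves as a warm up. Section~\ref{sec:general} proves the main theorem for arbitrary gates. Section~\ref{sec:few} gives the larger savings that are available when fewer qubits are measured.

\subsection{Sampling with $T$ gates}\label{sec:T}

\begin{theorem}\label{thm:T}
Every adaptive circuit whose non-Clifford gates are $t$ copies of $T$ can be sampled in time $\Os(2^{0.22831t})$.
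\end{theorem}

We first construct the orthogonal family.

\begin{lemma}\label{lem:diag}
Let $G$ be a diagonal $b$-qubit unitary such that $C_x:=GX^xG^\dagger X^x$ is Clifford for all $x\in\mathbb F_2^b$. Write $G^\dagger=\sum_yg_yZ^y$, and let $x$ be uniformly random. Then the operators
\[
A_y=(-1)^{x\cdot y}\,Z^yC_x/g_y\qquad(g_y\ne0)
\]
form an orthogonal family for $G$ with weights $\pi(y)=|g_y|^2$.
\end{lemma}

\begin{proof}
We have $C_x=G\sum_u(-1)^{x\cdot u}g_uZ^u$, so $\E[(-1)^{x\cdot y}C_x]=g_yGZ^y$. All of these operators are diagonal, and so $\E A_y=G$. Also, $A_y^\dagger A_{y'}=(-1)^{x\cdot(y+y')}Z^{y+y'}/(\bar g_yg_{y'})$, which has mean zero unless $y=y'$.
\end{proof}

For $G=T$, the operator $C_x$ is $I$ or $\sqrt Z$ up to a phase. The weights are $\pi(0)=\cos^2(\pi/8)$ and $\pi(1)=\sin^2(\pi/8)$. If we use this family on $s$ gates and let $Y$ consist of the strings of Hamming weight $a$, then
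\begin{equation}\label{eq:Tcount}
M=|Y|=\binom sa,\qquad \frac M{\pi(Y)}=2^{\gamma s+\lambda a}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:T}]
Let $p=1/2048$, $s=\lceil t/(1+h(p))\rceil$ and $a=\lfloor ps\rfloor$. Treat the first $s$ gates as in \eqref{eq:Tcount}. Keep the other $t-s$ gates exact; that is, give each of them the one-element family $\{T\}$ with weight $1$.

Each $\Omega_\mu$ now has the form \eqref{eq:form}. The Cliffords $C_x$ are absorbed into the stabilizer operators, the $M$ terms differ by Paulis $Z^{y_j}$, and each exact gate is a combination of $I$ and $Z$. Thus $d=t-s\le h(p)s$, which gives $2^d=\Os(M)$. By Lemma~\ref{lem:reduction}, the runtime is $\Os(2^{\gamma s+\lambda a})=\Os(2^{ct})$, where
\[
c=\frac{\gamma+\lambda p}{1+h(p)}=\frac{0.229688\ldots}{1.006075\ldots}<0.22831 .\qedhere
\]
\end{proof}

\subsection{Sampling with arbitrary gates}\label{sec:general}

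\begin{theorem}\label{thm:general}
For every $b\ge1$ there is an $\eta_b>0$ such that every adaptive circuit with $b$-local gates can be sampled in time $\Os(\xi^{1-\eta_b})$.
\end{theorem}

There are two new difficulties. A general gate has no symmetry from which to build an orthogonal family. Also, a gate that is nearly Clifford contributes almost nothing to $\log\xi$, so we cannot afford to spend an ancilla on it. We resolve both by drawing \emph{two} terms from each decomposition, and doing extra work only when they differ.

\subsubsection{The two-sample family}

Fix a gate $G=\sum_ac_aC_a$, and in this subsection write $\xi=(\sum_a|c_a|)^2$. We may assume that no two of the $C_a$ are proportional, since merging them does not increase $\xi$. We may also assume that $\xi\le4^b$. Indeed, $G=UC$ for a Clifford isometry $C$ and a unitary $U$ on at most $b$ qubits, and the Pauli expansion of $U$ attains this bound by Cauchy--Schwarz.

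Let $F$ equal $\sqrt\xi\,(c_a/|c_a|)\,C_a$ with probability $|c_a|/\sqrt\xi$, and let $F'$ be an independent copy. Then
\begin{equation}\label{eq:moments}
\E F=G,\qquad F^\dagger F=\xi I,\qquad \E[F^\dagger F']=G^\dagger G=I .
\end{equation}
In particular, $\E[(F-G)^\dagger(F-G)]=(\xi-1)I$. If $\xi=1$ then $G$ is a Clifford isometry and needs no treatment, so we assume that $\xi>1$. Define
\[
r=\frac{\xi-1}{\xi+1},\qquad \kappa=\frac\xi{\xi-1},\qquad A_0=F,\qquad A_1=F+\kappa(F'-F).
\]
We say that the gate is \emph{split} if $F\ne F'$.

\begin{lemma}\label{lem:two}
The pair $(A_0,A_1)$ is an orthogonal family for $G$, with weights $\pi(0)=1/\xi$ and $\pi(1)=r/\xi$. Moreover,
\[
\Pr[\text{split}]\le7r\qquad\text{and}\qquad \frac{\log_2\xi}{4b}\le r<1 .
\]
\end{lemma}

\begin{proof}
Both operators have mean $G$. By \eqref{eq:moments},
\[
\E[F^\dagger(F'-F)]=(1-\xi)I,\qquad \E[(F'-F)^\dagger(F'-F)]=2(\xi-1)I .
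\]
It follows that $\E[A_0^\dagger A_1]=(\xi+\kappa(1-\xi))I=0$, and that
\[
\E[A_1^\dagger A_1]=\big(\xi+2\kappa(1-\xi)+2\kappa^2(\xi-1)\big)I=\frac{\xi(\xi+1)}{\xi-1}I=\frac\xi r I .
\]
When the gate is split, \eqref{eq:gap} shows that the normalized trace of $(F'-F)^\dagger(F'-F)$ is at least $(2-\sqrt2)\xi$. Markov's inequality gives
\[
\Pr[\text{split}]\le\frac{2(\xi-1)}{(2-\sqrt2)\xi}=(2+\sqrt2)\frac{\xi+1}{\xi}\,r\le7r .
\]
Finally, $r=\tanh(\tfrac12\ln\xi)$ is a concave function of $\log_2\xi\in[0,2b]$. It vanishes at the left endpoint and is at least $3/5$ at the right endpoint. Hence $r\ge\frac35\cdot\frac{\log_2\xi}{2b}$.
\end{proof}

Since $F/\sqrt\xi$ and $F'/\sqrt\xi$ are isometries, $F'=UF$ for some unitary $U$ on at most $b$ qubits. Therefore
\begin{equation}\label{eq:shift}
F'-F=(U-I)F
\end{equation}
is a combination of at most $4^b$ Pauli shifts of $F$.

\subsubsection{Choosing the batches}

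\begin{proof}[Proof of Theorem~\ref{thm:general}]
Give every gate $G_j$ the two-sample family, with parameter $r_j$. Define constants depending only on $b$ by
\[
\Lambda=15\cdot4^b,\qquad \alpha=\log_2(2\Lambda),\qquad \beta=\exp\big(7\cdot4^b(\alpha+1)\big),
\]
and let $q=\lfloor\sum_jr_j/(\alpha+\beta+2)\rfloor$. Since each $r_j<1$, we can greedily form $2q$ disjoint groups of gates:
\begin{itemize}
\item $q$ \emph{dense} groups, in each of which $\alpha\le\sum r_j<\alpha+1$;
\item $q$ \emph{sparse} groups, in each of which $\beta\le\sum r_j<\beta+1$.
\end{itemize}
Let $J$ be the union of the dense groups. Let $Y\subseteq\{0,1\}^t$ consist of the strings that are arbitrary on $J$, have exactly one $1$ in each sparse group, and vanish on the remaining gates. We now bound the three quantities in Lemma~\ref{lem:reduction}.

\emph{The weight of $Y$.} Using $1+r\ge2^r$ for $r\in[0,1]$, we get
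\begin{equation}\label{eq:piY}
\pi(Y)=\frac1\xi\,\prod_{j\in J}(1+r_j)\prod_{\text{sparse }\Gamma}\Big(\sum_{j\in\Gamma}r_j\Big)\ \ge\ \frac{2^{\alpha q}\beta^q}\xi=\frac{(2\Lambda\beta)^q}\xi .
\end{equation}

\emph{The dense gates.} The set $Y$ is a product set, and the circuit is multilinear in its gates. So the sum \eqref{eq:omega} can be carried out separately on each gate of $J$ and on each sparse group. On a gate $j\in J$ it produces
\[
\frac{A_{j,0}+r_jA_{j,1}}{1+r_j}=\frac{F_j+F_j'}2 .
\]
If the gate is not split, this is the stabilizer operator $F_j$, and $d_j=0$. If it is split, this is $F_j$ followed by an operator on at most $b$ qubits, and $d_j\le2b$. The gates split independently, so
\begin{equation}\label{eq:dense}
\E[2^d]\le\prod_{j\in J}(1+7\cdot4^br_j)\le\exp\big(7\cdot4^b(\alpha+1)q\big)=\beta^q .
\end{equation}

\emph{The sparse groups.} On a sparse group, the sum is a weighted average over the position $j$ at which $A_{j,1}=F_j+\kappa_j(F_j'-F_j)$ is used. It consists of the term with $F$ at every position, together with one correction for each split gate of the group. By \eqref{eq:shift}, each correction is a combination of at most $4^b$ Pauli insertions. The expected number of terms from one group is therefore at most
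\[
1+4^b\cdot7(\beta+1)\le\Lambda\beta .
\]
Taking one term from each group puts every $\Omega_\mu$ in the form \eqref{eq:form}. The groups are independent, so
\begin{equation}\label{eq:sparse}
\E M\le(\Lambda\beta)^q .
\end{equation}

Combining \eqref{eq:piY}, \eqref{eq:dense} and \eqref{eq:sparse} gives
\[
\frac{\E[M+2^d]}{\pi(Y)}\le\frac{2(\Lambda\beta)^q\,\xi}{(2\Lambda\beta)^q}=2^{1-q}\,\xi .
\]
By Lemma~\ref{lem:two}, $\sum_jr_j\ge(\log_2\xi)/(4b)$. Hence $q\ge\eta_b\log_2\xi-1$, where
\[
\eta_b=\frac1{4b(\alpha+\beta+2)} .
\]
The ratio above is thus at most $4\xi^{1-\eta_b}$, and Lemma~\ref{lem:reduction} completes the proof.
\end{proof}

\subsection{Sampling fewer qubits}\label{sec:few}

\begin{theorem}\label{thm:few}
Let $U$ be a unitary Clifford+$T$ circuit with $t$ $T$ gates. The outcome of measuring any $w$ qubits of $U\ket{0^n}$ in the computational basis can be sampled in time $\Os(2^{0.179t+0.4w})$.
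\end{theorem}

In Section~\ref{sec:T}, a transform on $m$ qubits paid for $m$ exact gates. When $w$ is small it can pay for nearly $4m$. One factor of two arises because $k$ Pauli rotations act essentially on $k/2$ qubits. The other arises because a random subspace on half of those qubits is enough to estimate the output distribution.

\begin{lemma}\label{lem:few}
Let $\Phi\neq0$ be a sum of $N$ batches of size $M$. Let $V$ be a product of polynomially many unitaries, each a given combination of $O(1)$ Paulis. Let $Q_1,\dots,Q_w$ be commuting Hermitian Paulis. Suppose that the $Q_i$ and the Paulis appearing in $V$ lie, up to phases, in a group with $g$ generators. Then the outcome of measuring $Q_1,\dots,Q_w$ on $V\Phi/\|\Phi\|$ can be sampled in time
\[
\Os\big(N(M+2^{g/4+w/2})+2^{g/2}\big).
\]
\end{lemma}

\begin{proof}
Put the group in Pauli normal form, with $\ell\le g/2$, and apply the same Clifford to $\Phi$. Call the first $\ell$ qubits the core. Both $V$ and the $Q_i$ are now block diagonal with respect to the computational basis of the other qubits, so we may measure those qubits first. Overlaps of $\Phi$ with stabilizer states take time $\Os(NM)$. By Lemma~\ref{lem:chain} in Appendix~\ref{app:sampling}, we can therefore sample this outcome $e$ to within $\epsilon/2$ in time $\Os(NM)$.

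Let $v=(I\otimes\bra e)\Phi$. By Lemma~\ref{lem:batch}(a), this is a sum of $N$ batches on the core. Within the block $e$, the unitary $V$ followed by the measurement is described by orthogonal projectors $O_z$ on the core, where $z\in\{0,1\}^w$ and $\sum_zO_z=I$. The procedure below is unaffected by rescaling $v$, so we assume $\|v\|=1$ in the analysis. We must sample from $p(z)=\bra vO_z\ket v$.

\emph{Sketching the core.} Put $m=\min\{\ell,\lceil(\ell+w)/2\rceil\}$, $D=2^\ell$ and $R=2^m$. For a random $\ell$-qubit Clifford $C$, let
\[
\Pi=C^\dagger\big(I\otimes\ketbra{0^{\ell-m}}{0^{\ell-m}}\big)C,\qquad \ket\sigma=(D/R)\,\Pi\ket v .
\]
To compute $\sigma$, apply $(I\otimes\bra{0^{\ell-m}})C$ to each batch and expand the result by Lemma~\ref{lem:batch}(b). Add the $N$ arrays, pad the sum with zeros, and apply $C^\dagger$. This takes time $\Os(N(M+2^m)+2^\ell)$.

If $m=\ell$ then $\sigma=v$, and the estimate below is exact. So suppose that $m<\ell$. Then $2^w\le R$ and $2^wD\le R^2$. Clearly $\E\sigma=v$. By the $2$-design property, $\E[\Pi\rho\Pi]=c_1\rho+c_2\tr(\rho)I$ for all $\rho$. Taking the trace at $\rho=I$, and taking the trace of the superoperator, give
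\[
c_1D+c_2D^2=R,\qquad c_1D^2+c_2D=R^2 .
\]
Hence $c_1=(R^2-R/D)/(D^2-1)\in[0,R^2/D^2]$ and $c_2\le R/D^2$. It follows that
\[
\E\ketbra\sigma\sigma\preceq\ketbra vv+I/R .
\]

\emph{Estimating the distribution.} Let $v+\nu$ and $v+\nu'$ be independent averages of $\lceil\delta^{-2}\rceil$ sketches each, where $\delta\le1$. The errors $\nu$ and $\nu'$ have mean zero and covariance at most $(\delta^2/R)I$. Set
\[
\hat p(z)=\bra{v+\nu'}O_z\ket{v+\nu}.
\]
All nonzero values of $\hat p$ can be found in time $\Os(2^\ell)$. To do so, apply the block of $V$ to both arrays, followed by a Clifford that diagonalizes the blocks of the $Q_i$. Then collect the products of corresponding entries according to $z$.

The error $\hat p(z)-p(z)$ is the sum of the three uncorrelated terms $\bra{\nu'}O_z\ket v$, $\bra vO_z\ket\nu$ and $\bra{\nu'}O_z\ket\nu$. Therefore
\[
\E|\hat p(z)-p(z)|^2\le\frac{2\delta^2}R\,p(z)+\frac{\delta^4}{R^2}\tr O_z .
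\]
Summing over $z$ and applying Cauchy--Schwarz gives
\[
\E\sum_z|\hat p(z)-p(z)|\le\Big(\frac{2\delta^2\,2^w}R+\frac{\delta^4\,2^wD}{R^2}\Big)^{1/2}\le2\delta .
\]
We output $z$ with probability proportional to $\max\{\mathrm{Re}\,\hat p(z),0\}$, or arbitrarily if all of these vanish. Taking the positive part does not increase the $1$-norm distance to $p$, and normalizing at most doubles it. So it suffices to take $\delta=\epsilon/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
If $w\ge t/8$, then $0.179t+0.4w\ge0.229t$ and Theorem~\ref{thm:T} applies. Otherwise, set
\[
s=0.642t+0.2w,\qquad a=0.0127t+0.13936w .
\]
Rounding these to integers affects only polynomial factors.

Let $\Psi$ be the state just after the $s$th $T$ gate. Move the later Clifford gates to the end of the circuit, and absorb them into the measurement. Each later $T$ gate becomes a combination of $I$ and one Pauli, and the measurement becomes a measurement of $w$ commuting Paulis. We may therefore take $g=t-s+w$, so that
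\[
g/2=0.179t+0.4w,\qquad g/4+w/2=0.0895t+0.7w .
\]
By Lemma~\ref{lem:variance} and \eqref{eq:Tcount}, we can draw a sum $\Phi$ of $N$ batches of size $M=\binom sa$, with $\E\|\Phi-\Psi\|\le\epsilon/2$ and $NM=\Os(2^{\gamma s+\lambda a})$. By \eqref{eq:angle}, it is enough to apply Lemma~\ref{lem:few} to $\Phi$ with error $\epsilon/2$. The claimed runtime follows provided that
\begin{equation}\label{eq:conditions}
\gamma s+\lambda a\le0.179t+0.4w\qquad\text{and}\qquad s\,h(a/s)\ge0.0895t+0.7w .
\end{equation}
The first inequality is linear in $w$, and the left side of the second is concave in $w$. So we need only check $w=0$ and $w=t/8$. These are the first two rows of Table~\ref{tbl:numbers} in Appendix~\ref{app:numbers}.
\end{proof}

The same lemma gives estimators for Born rule probabilities. Part (b) below is the task discussed in Ref.~\cite{GPS26}.

\begin{corollary}\label{cor:born}
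Let $U$ be a unitary circuit with $t$ non-Clifford gates. The following can be estimated to additive error $\epsilon$ with probability at least $2/3$:
\begin{enumerate}
\item[(a)] for $T$ gates, the probability of any outcome on any set of qubits, in time $\Os(2^{0.179t})$;
\item[(b)] for $T$ gates, the probability $|\bra xU\ket{0^n}|^2$, in time $\Os(2^{0.109t})$;
\item[(c)] for Toffoli gates, the probability of any outcome on any set of qubits, in time $\Os(2^{0.611t})$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) On the measured qubits, $\ketbra xx=\E_u[(-1)^{u\cdot x}Z^u]$ for uniformly random $u$. Up to a Clifford, measuring $Z^u$ is a single-qubit measurement. Average $O(\epsilon^{-2})$ signed outcomes, each drawn with a fresh $u$ by Theorem~\ref{thm:few} with $w=1$ and error $\epsilon/4$.

(b) Let $s=0.4t$ and $a=0.0069t$. After moving the Clifford gates to the end, we have $\bra xU\ket{0^n}=\bra{\Psi'}V\ket\Psi$. Here $\Psi$ and $\Psi'$ are each prepared with $s$ $T$ gates, and $V$ is a product of $t-2s$ Pauli rotations. Start from $(\ket0\ket\Psi+\ket1\ket{\Psi'})/\sqrt2$ and apply $V$ conditioned on the first qubit being $0$. The expectations of $X$ and $Y$ on that qubit then determine the amplitude. The starting state is approximated by $2N$ batches as in \eqref{eq:Tcount}, so Lemma~\ref{lem:few} applies with $w=1$ and $g=t-2s+2$. The exponents are in the third row of Table~\ref{tbl:numbers}.

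(c) A Toffoli gate is Clifford equivalent to $\mathrm{CCZ}$, to which Lemma~\ref{lem:diag} applies. The weights are $\pi(0)=9/16$, and $\pi(y)=1/16$ for the seven other labels. Use this family on the first $s=0.593t$ gates, and let $Y$ consist of the strings with exactly $a=0.0374t$ nonzero labels. Then $M=\binom sa7^a$ and $M/\pi(Y)=(16/9)^s9^a$. Each later gate is a function of three Paulis, so we argue as in (a) with $g=3(t-s)+1$. The exponents are in the last row of Table~\ref{tbl:numbers}.
\end{proof}

Most of the gain in (b) is elementary. Cutting the circuit in half and applying the norm estimation of Ref.~\cite{BG16} to sums of the two halves already gives the exponent $\gamma/2\approx0.114$.

\section*{Statement on AI Use}
The results, proofs and text of this paper were produced by an AI system. The algorithms have not been implemented.

\appendix

\section{Sampling from Overlaps}\label{app:sampling}

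The next lemma is a form of the norm estimation method of Ref.~\cite{BG16}. We include a proof to cover adaptive circuits.

\begin{lemma}\label{lem:chain}
Let $p$ be a distribution on $\{0,1\}^L$. For each $i\le L$, let $\ket{\Psi^{(i)}}=\sum_{\mu\in\{0,1\}^i}\ket\mu\ket{\Psi^{(i)}_\mu}$ be a unit vector such that $\|\Psi^{(i)}_\mu\|^2$ is the probability of the prefix $\mu$. Let $\Phi^{(1)},\dots,\Phi^{(L)}$ be independent random vectors with $\E\|\Phi^{(i)}-\Psi^{(i)}\|\le\delta$. Then $p$ can be sampled to within total variation distance $O(L\delta)$ using $O(L\delta^{-3})$ overlaps $\braket\theta{\Phi^{(i)}_\mu}$ with stabilizer states $\theta$. The procedure is unaffected by rescaling the $\Phi^{(i)}$.
\end{lemma}

\begin{proof}
Let $v$ be a $k$-qubit vector and $\theta$ a uniformly random stabilizer state. By the $2$-design property, $2^k|\braket\theta v|^2$ has mean $\|v\|^2$ and variance at most $\|v\|^4$. By Chebyshev's inequality, $\lceil\delta^{-3}\rceil$ overlaps determine $\|v\|^2$ to relative error $\delta$, except with probability $\delta$.

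Suppose that a prefix $\mu$ of length $i-1$ has been generated, and drop the superscript $(i)$. We estimate $\|\Phi_{\mu0}\|^2$ and $\|\Phi_{\mu1}\|^2$, and choose the next bit with proportional probabilities. If both estimates vanish, we choose it arbitrarily. Using estimates in place of exact norms changes the distribution of this bit by $O(\delta)$.

Write $\Psi_\mu=(\Psi_{\mu0},\Psi_{\mu1})$, and similarly for $\Phi_\mu$. With exact norms, \eqref{eq:angle} bounds the error in the conditional distribution by $\|\Phi_\mu-\Psi_\mu\|/\|\Psi_\mu\|$. Averaged over the true distribution of $\mu$, this is at most
\[
\sum_\mu\|\Psi_\mu\|\,\|\Phi_\mu-\Psi_\mu\|\le\|\Phi-\Psi\|,
\]
whose expectation is at most $\delta$. Now couple the algorithm to the ideal process one bit at a time. The probability that they first disagree at step $i$ is $O(\delta)$, and summing over $i$ proves the claim.
\end{proof}

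\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Suppose that the circuit makes $L$ measurements. For each $i\le L$, delete all Clifford gates and measurements after the $i$th measurement, but keep every $G_j$. The $G_j$ are isometries that do not touch the record. So the final state $\Psi^{(i)}$ of this circuit gives the correct distribution of the first $i$ outcomes.

Draw $\Phi^{(i)}$ as in Lemma~\ref{lem:variance}, with $\delta$ a sufficiently small multiple of $\epsilon/L$. It is an average of $N=\Os(1/\pi(Y))$ copies of $\Omega$. By Lemma~\ref{lem:eval}, each overlap required by Lemma~\ref{lem:chain} costs $\Os(M+2^d)$ per copy, whatever $\theta$ and $\mu$ are. The expected runtime is therefore $\Os(\E[M+2^d]/\pi(Y))$. Stopping after $2/\epsilon$ times this bound makes it a worst-case bound, and adds at most $\epsilon/2$ to the error.
\end{proof}

\section{Numerical Values}\label{app:numbers}

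Table~\ref{tbl:numbers} lists the exponents used in Section~\ref{sec:few}. In every row, $\log_2M$ is at least $g/4+w/2$. The runtime in Lemma~\ref{lem:few} is therefore $\Os(NM+2^{g/2})$, and its exponent is the larger of the last two entries.

\begin{table}[ht]
\centering
\caption{All entries are coefficients of $t$, with lower-order terms omitted.}\label{tbl:numbers}
\smallskip
\setlength{\extrarowheight}{3pt}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
\textbf{Case} & $s$ & $a$ & $\log_2M$ & $g/4+w/2$ & $\log_2(NM)$ & $g/2$\\ \hline
\eqref{eq:conditions} at $w=0$ & $0.642$ & $0.0127$ & $>0.09001$ & $0.0895$ & $<0.17897$ & $0.179$\\ \hline
\eqref{eq:conditions} at $w=t/8$ & $0.667$ & $0.03012$ & $>0.17705$ & $0.177$ & $<0.22898$ & $0.229$\\ \hline
Corollary~\ref{cor:born}(b) & $0.4$ & $0.0069$ & $>0.05027$ & $0.05$ & $<0.10893$ & $0.1$\\ \hline
Corollary~\ref{cor:born}(c) & $0.593$ & $0.0374$ & $>0.30631$ & $0.30525$ & $<0.61080$ & $0.6105$\\ \hline
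\end{tabular}
\end{table}

\end{document}
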